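# Machine and Vehicle Minimization with General Time Windows Is Quasi-NP-Hard to Approximate within $(\log n)^{2/3-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many machines, or vehicles, an efficient algorithm needs when each of $n$ jobs has several time windows. To our knowledge, the best published hardness factor for this problem is $\Omega(\log\log n)$, while randomized rounding achieves $O(\log n/\log\log n)$. We prove a hardness factor of $(\log n)^{2/3-\varepsilon}$ for every fixed $\varepsilon>0$, unless NP has deterministic quasi-polynomial time algorithms. The bound holds on instances for which one machine suffices, even if the algorithm may use machines that are faster by any polylogarithmic factor. It exceeds the $O(\sqrt{\log n})$ approximation ratio known for one window per job. Under the same assumption, we also exclude constant approximation ratios on instances that need about $(\log n)^\theta$ machines or more, for every fixed $\theta<1$. The reduction combines a tree-growing process with rollback and an entropy argument that gives many rare objects one short description.

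**Keywords:** general time window constraints, hardness of approximation, label cover, machine minimization, parallel machine scheduling, vehicle routing problem.

## Introduction

In the *vehicle routing problem with general time windows* (VRPGTW) of Ibaraki et al. (2005), the start time of each service is charged by a piecewise linear function, which need not be convex. A customer can therefore offer several separate time slots. When distances, travel times and demands vanish, the problem becomes the *parallel machine scheduling problem* (PMP). Ibaraki et al. showed that non-convex penalties can be handled by dynamic programming once the routes are fixed. To examine their effect on the search for routes, they generated PMP instances with a known schedule of cost zero, and one of the non-convex instances proved the most difficult. Later algorithms have been specialized both to convex penalties (Ibaraki et al. 2008) and to multiple windows (Larsen and Pacino 2019).

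This experiment suggests a basic question. Suppose that a schedule of cost zero exists. How many machines does an efficient algorithm need in order to find one, and does the answer depend on convexity?

With explicit lists of windows, this is the *discrete machine minimization problem*. Randomized rounding gives an approximation ratio of $O(\log n/\log\log n)$, and a constant ratio when the optimum is $\Omega(\log n)$ (Raghavan and Thompson 1987, Chuzhoy et al. 2004). Chuzhoy and Naor (2006) proved a hardness factor of $\Omega(\log\log n)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log\log N)})$. We know of no larger published bound.

Better algorithms exist in the convex case, where each job has one release time and one deadline. Chuzhoy et al. (2004) obtained a ratio of $O(\sqrt{\log n})$, and a constant number of machines if one machine suffices. In the latter situation, a single machine that is faster by a constant factor is also enough (Bansal et al. 2007). These results leave open whether the worst-case approximation ratios of the two problems differ.

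We prove that the non-convex problem is hard to approximate within $(\log n)^{2/3-\varepsilon}$. Our assumption is $\mathrm{NP}\not\subseteq\mathrm{QP}$, where $\mathrm{QP}=\mathrm{DTIME}(2^{(\log N)^{O(1)}})$. It is stronger than that of Chuzhoy and Naor, and the resulting factor is exponentially larger. If NP has no randomized quasi-polynomial time algorithms either, general time windows are thus strictly harder to approximate than convex ones in machine scheduling. More generally, for $0\le\theta<1$ we obtain a gap between $(\log n)^\theta$ and $(\log n)^{(2+\theta)/3-\varepsilon}$ machines. Hence a constant ratio first becomes possible when the optimum reaches $(\log n)^{1\pm o(1)}$.

Like Chuzhoy and Naor, we place copies of a label cover instance in nested time intervals. We also use sets of pairwise conflicting choices, of which a correct solution makes at most one. This device appears in the hardness of vector scheduling (Chekuri and Khanna 2004). Two further ingredients produce the exponent $2/3$:

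1. A process that grows $O(k)$ chains of nested intervals for $k^2$ rounds. By discarding the end of one chain in every round, it keeps most chains available to a correct solution.
2. An encoding of one round in $k(\log k)^{O(1)}$ bits, apart from the label cover data. A direct encoding would need about $k^2$ bits.

The gap is then $\Omega(k^2)$, and the logarithm of the instance size is about $k^3$.

Section 1 states the results. Sections 2 and 3 develop the two ingredients, Section 4 prepares the label cover instance, and Section 5 gives the reduction.

## 1 Problem

In this section, we define the problem and state the main theorem. Logarithms are to base 2, and $[h]=\{1,2,\dots,h\}$. Each job $i\in[n]$ has:

- a processing time $u_i$ $(>0)$, and
- a finite list of *windows*, each a half-open interval of length $u_i$.

A *schedule* selects one window for each job. The number of identical machines that it requires is the maximum number of selected windows containing a common point. Let $\mathrm{OPT}$ be the minimum of this number.

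We also consider machines of speed $s\ge1$. Job $i$ then occupies a subinterval of length $u_i/s$, placed anywhere in its selected window. Let $\mathrm{OPT}_s$ be the minimum number of such machines.

**Theorem 1.1** Fix a rational $\theta\in[0,1)$ and an $\varepsilon$ with $0<\varepsilon<2(1-\theta)/3$. There are a constant $\delta>0$ and a deterministic algorithm that transforms a 3-CNF formula $\Phi$ of length $N$, in time $2^{(\log N)^{O(1)}}$, into an instance with $n$ jobs such that:

(a) if $\Phi$ is satisfiable, then $\mathrm{OPT}=\lfloor(\log n)^\theta\rfloor$;

(b) if $\Phi$ is unsatisfiable, then $\mathrm{OPT}_s>(\log n)^{(2+\theta)/3-\varepsilon}$ for all $1\le s\le 2^{(\log n)^\delta}$.

The instance has $O(n)$ windows, their endpoints are integers in $[0,2n]$, and any two windows are nested or disjoint.

**Corollary 1.2** Suppose that $\mathrm{NP}\not\subseteq\mathrm{QP}$, and fix a sufficiently small $\varepsilon>0$. No deterministic polynomial time algorithm achieves any of the following.

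1. A schedule on $(\log n)^{2/3-\varepsilon}$ machines, even of polylogarithmic speed, for every instance with $\mathrm{OPT}=1$.
2. An approximation ratio of $(\log n)^{2(1-\theta)/3-\varepsilon}$ on instances with $\mathrm{OPT}\ge\lfloor(\log n)^\theta\rfloor$, where $\theta\in[0,1)$ is a fixed rational.
3. A solution of PMP or VRPGTW that uses at most $(\log n)^{2/3-\varepsilon}$ machines or vehicles, and whose cost is within a finite factor of the optimal cost with one.

**Proof:** Each of the first two algorithms would distinguish (a) from (b), with $\theta=0$ for the first. For the third, take $\theta=0$. Let the penalty $p_i(t)$ for starting job $i$ at time $t$ be the distance from $t$ to the nearest left endpoint of one of its windows. This function is piecewise linear. Set all distances, travel times, demands and depot penalties to zero. In case (a) the algorithm must return a solution of cost zero, and in case (b) no such solution exists. □

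The same argument applies to randomized algorithms under the corresponding randomized assumption.

The construction has two integer parameters, $k$ and $m$. Throughout, $k$ is sufficiently large and $1\le m\le k^{O(1)}$. Constants may depend on $\theta$ and $\varepsilon$. We put

$$
w=64k,\qquad R=mk^2,\qquad L=1+2kR,\qquad \ell=\lceil\log 2L\rceil,\qquad D=w\ell. \tag{1}
$$

Note that $\ell=O(\log k)$. The case $\theta=0$ corresponds to $m=1$.

## 2 Growing paths with rollback

In this section, we describe a process on a rooted tree. Its nodes will later represent nested time intervals.

A *configuration* consists of a rooted tree and $w$ disjoint paths $P_1,\dots,P_w$. Each path is empty or descends from a child of the root. The *tip* of $P_j$ is its last node, or the root if $P_j$ is empty. Nodes on these paths are called *live*.

Every node $a$ has a *color* $c(a)\in[w]$ and a set of nodes $S(a)$, called its *trail*. We say that $a$ *blocks* $j$ if

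$$
|S(a)\cap P_j|\ge m .
$$

Initially the tree consists of the root, which has color 1 and an empty trail. In the reduction, the nodes occupied by a correct schedule will always form a trail. The blocked paths are those on which that schedule has no machine left.

A *move* is specified by a color $c$, a set $J\subseteq[w]\setminus\{c\}$ with $|J|=2k$, and, for each $j\in J$, an existing node $a_j$ of color $c$. The nodes $a_j$ need not be distinct or live. The move is executed as follows.

**Procedure MOVE**$(c,J,(a_j)_{j\in J})$

**Step 1** (growth) For each $j\in J$, create a child $v_j$ of the tip of $P_j$ and append it to $P_j$. Let $c(v_j):=j$ and $S(v_j):=S(a_j)\cup\{v_j\}$.

**Step 2** (rollback) Remove the last $\min\{k,|P_c|\}$ nodes from $P_c$. They remain in the tree, and no trail changes.

A removed node never becomes live again.

**Lemma 2.1** After any sequence of at most $R$ moves, the tree has at most $L$ nodes, and every node blocks at most $k$ indices. After $R$ moves, some path has at least $R/64$ nodes.

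**Proof:** A move creates $2k$ nodes and removes at most $k$ nodes from the paths. This gives the bound $L$. It also shows that at least $kR$ nodes are live after $R$ moves, so some path has at least $kR/w=R/64$ nodes.

Consider a nonempty trail. Let $b_1,\dots,b_h$ be its nodes, created in moves $t_1<\dots<t_h$. For $i<h$, the trail of $b_{i+1}$ was obtained from that of $b_i$, so move $t_{i+1}$ had color $c(b_i)$.

If $b_i$ is still live, it survived the rollback of its own path in that move. At least $k$ nodes therefore followed it on the path just before the move. These nodes were created in distinct moves strictly between $t_i$ and $t_{i+1}$. Hence $t_{i+1}-t_i>k$.

This can hold for fewer than $R/k=mk$ indices $i$. Including $b_h$, the trail has at most $mk$ live nodes. Since the paths are disjoint, at most $k$ of them contain $m$ such nodes. □

## 3 Short descriptions of moves

A move extends many different paths by using nodes of one color. We must extract such a move from an arbitrary schedule, and the number of candidate moves must be small. This section solves the underlying combinatorial problem.

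A *table* is an element $f\in[w]^D$. A *box* is a product $U=\prod_{i=1}^D U_i$ of nonempty sets $U_i\subseteq[w]$. It is *wide* if $|U_i|\ge w/2$ for all $i$. The *density* of a set $A$ in $U$ is $|A\cap U|/|U|$. Put

$$
p=\frac1{2Dw},\qquad \lambda=\ln\frac1p,\qquad b=\lceil750\lambda\rceil .
$$

Then $\lambda\ge1$, and both $\lambda$ and $b$ are $O(\log k)$.

### 3.1 Recombining a few random tables

For a $D\times b$ array $B$ with columns indexed by $\mathbb Z_b$, and for $z\in\mathbb Z_b^D$, let

$$
B[z]=(B_{1,z_1},\dots,B_{D,z_D}).
$$

The next lemma says that many of these recombinations lie close to any given dense set. It is related to the inequality of Talagrand (1995) on control by several points, and to its treatment by entropy in Dembo (1997). We need a lower bound on the *fraction* of successful recombinations, and give a direct proof.

**Lemma 3.1** Let $A\subseteq U$ have density at least $p$ in a box $U$. Let $A^+$ consist of the points of $U$ within Hamming distance $10\lambda$ of $A$. Choose the entries of $B$ independently, those of row $i$ uniformly from $U_i$. With probability at least $0.7$, a fraction at least $p^{160}$ of the vectors $z$ satisfy $B[z]\in A^+$.

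**Proof:** We write $\mathrm{KL}$ for relative entropy with natural logarithms, and use its standard properties (Cover and Thomas 2006). In particular, the relative entropy of a distribution from the uniform one is at most the variance of its density under the uniform distribution.

Choose $g$ uniformly from $A$. Given $g_{<i}=(g_1,\dots,g_{i-1})$, let $\rho_i$ be the density of the conditional law of $g_i$ relative to the uniform law on $U_i$. Define

$$
\psi(x)=x\ln x-x+1,\qquad \eta_i=\frac1{|U_i|}\sum_{x\in U_i}\psi(\rho_i(x)).
$$

By the chain rule, $\sum_i\mathbb E\eta_i=\ln(|U|/|A|)\le\lambda$. We have

$$
\psi(x)\ge x\quad(x>e^2),\qquad \psi(x)\ge\frac{(x-1)^2}{15}\quad(0\le x\le e^2). \tag{2}
$$

The second inequality follows from $\psi(1)=\psi'(1)=0$, $\psi''(x)=1/x$ and $2e^2<15$.

Call coordinate $i$ *exceptional* if $\rho_i(g_i)>e^2$. By (2), its conditional probability of being exceptional is at most $\eta_i$. Obtain $g'$ from $g$ by replacing every exceptional coordinate with an independent uniform element of $U_i$. Markov's inequality gives

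$$
\Pr(g'\notin A^+)\le0.1. \tag{3}
$$

Given $g_{<i}$, the density $\rho_i'$ of $g_i'$ equals $\rho_i\mathbf 1[\rho_i\le e^2]$ plus a constant. Hence (2) also gives, under the uniform law on $U_i$,

$$
\operatorname{Var}(\rho_i')\le\mathbb E\big(\rho_i\mathbf 1[\rho_i\le e^2]-1\big)^2\le15\eta_i. \tag{4}
$$

Let $\mu$ be the uniform law of the pair $(z,B)$. Define a second law $\nu$ by planting $g'$. That is, choose $z$ uniformly and independently, set $B_{i,z_i}=g_i'$, and choose all other entries independently and uniformly.

Condition on $g_{<i}$ and on the first $i-1$ rows of $(z,B)$. Under $\nu$, the pair consisting of $z_i$ and row $i$ of $B$ then has density $\rho_i'(B_{i,z_i})$. The row alone has density

$$
\frac1b\sum_{r\in\mathbb Z_b}\rho_i'(B_{i,r}),
$$

whose variance is $\operatorname{Var}(\rho'_i)/b$. By convexity, dropping part of the conditioning cannot increase the expected relative entropy from the uniform law. The chain rule and (4) therefore yield

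$$
\mathrm{KL}(\nu\|\mu)\le15\lambda,\qquad \mathrm{KL}(\nu_B\|\mu_B)\le\frac{15\lambda}{b}\le0.02, \tag{5}
$$

where $\nu_B$ and $\mu_B$ are the marginal laws of $B$.

Call $B$ *poor* if a fraction less than $p^{160}$ of the vectors $z$ satisfy $B[z]\in A^+$. Let $F$ be the event that $B$ is poor and $B[z]\in A^+$. Then $\mu(F)\le p^{160}$. Applying the data processing inequality to the indicator of $F$, we get

$$
160\lambda\,\nu(F)\le\mathrm{KL}(\nu\|\mu)+\ln2\le16\lambda .
$$

Together with (3), this shows that $B$ is poor with probability at most $0.2$ under $\nu$. By (5) and Pinsker's inequality, $\nu_B$ and $\mu_B$ have total variation distance at most $0.1$. Thus $B$ is poor with probability at most $0.3$ under $\mu$. □

### 3.2 One description for nested boxes

We next describe representatives of many sets at once. The decoder knows neither the sets nor the boxes in which they are dense. We obtain samples from all the boxes by scanning common random sequences, as in correlated sampling (see, e.g., Holenstein 2009).

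**Lemma 3.2** There is a deterministic polynomial time decoder, depending only on the parameters (1), that maps strings of $k(\log k)^{O(1)}$ bits to lists of at most $w$ tables and has the following property. Let $h=w/2$, let $U^1\supseteq\dots\supseteq U^h$ be wide boxes, and let $A_\tau\subseteq U^\tau$ have density at least $p$ in $U^\tau$ for each $\tau\in[h]$. Then some decoded list meets $A_\tau$ for at least $w/4$ indices $\tau$.

**Proof:** For each $(i,r)\in[D]\times\mathbb Z_b$, draw an infinite sequence of independent uniform elements of $[w]$. Let $B^\tau_{i,r}$ be its first term in $U_i^\tau$. For fixed $\tau$, the array $B^\tau$ has the distribution required in Lemma 3.1.

Put $q=\lceil\log(1+10p^{-160})\rceil=O(\log k)$. Independently draw uniform vectors $z^1,\dots,z^q\in\mathbb Z_b^D$, and define

$$
z^I=\sum_{r\in I}z^r\qquad(\emptyset\ne I\subseteq[q]).
$$

These vectors are uniform. They are also pairwise independent, because one of any two distinct index sets has an element outside the other.

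Call $\tau$ *served* if $B^\tau[z^I]\in A_\tau^+$ for some $I$. If $B^\tau$ is not poor, the number of such $I$ has mean at least 10 and variance at most its mean. By Chebyshev's inequality it is positive with probability at least $0.9$. Hence $\tau$ is served with probability at least $0.63$.

Put $r_0=\lceil\log(10Db)\rceil$. Let $G$ be the event that, for every $(i,r)$, one of the first $r_0$ terms of the sequence lies in $U_i^h$. Since $U^h$ is wide, $\Pr(G)\ge0.9$. For each $\tau$, the probability that $G$ holds and $\tau$ is served is therefore at least $0.53$. Consequently, some outcome in $G$ serves at least $h/2=w/4$ indices.

Fix this outcome. The string contains:

1. the first $r_0$ terms of every sequence $(i,r)$, each tagged with the largest $\tau$ for which it belongs to $U_i^\tau$ (zero if there is none);
2. the vectors $z^1,\dots,z^q$;
3. for each served $\tau$, the index $\tau$, a successful set $I$, and at most $10\lambda$ coordinate corrections that turn $B^\tau[z^I]$ into a member of $A_\tau$.

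Since the boxes are nested, $B^\tau_{i,r}$ is the first stored term of its sequence whose tag is at least $\tau$. The decoder can thus reconstruct every table specified in item 3. It returns the empty list on malformed strings. The total length is

$$
O\big(Dbr_0\log w+qD\log b+w(q+\lambda\log(Dw))\big)=k(\log k)^{O(1)}.\qquad\square
$$

### 3.3 Selecting tables with a common coordinate

We now obtain the statement used in the reduction.

**Lemma 3.3** Let $\mathcal F$ be a set of tables with density at least $1/2$ in every wide box, and let $\chi:\mathcal F\to[D]$ be arbitrary. There is a coordinate $i$ such that some decoded list contains $w/4$ tables $f\in\mathcal F$ with $\chi(f)=i$ and pairwise distinct entries $f_i$.

**Proof:** Start with $U=[w]^D$, and repeat the following while every side of $U$ has more than $w/2$ elements. By the pigeonhole principle, there are $i\in[D]$ and $j\in U_i$ such that

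$$
A=\{f\in\mathcal F\cap U\mid\chi(f)=i,\ f_i=j\}
$$

has density at least $1/(2Dw)=p$ in $U$. Store the pair $(U,A)$, and delete $j$ from $U_i$.

On termination, some coordinate $i$ has undergone $w/2$ deletions. The boxes stored at these deletions are nested and wide, and the deleted values are distinct. Apply Lemma 3.2 to the corresponding pairs. □

## 4 Conflicting answers

In this section, we prepare the source of hardness. A *label cover* instance consists of a bipartite graph $(X,Y,E)$, label sets $\Sigma_X$ and $\Sigma_Y$, and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for every edge. A labeling satisfies edge $xy$ if $\pi_{xy}$ maps the label of $x$ to the label of $y$.

We use the following standard consequence of the PCP theorem (Arora and Safra 1998, Arora et al. 1998) and the parallel repetition theorem (Raz 1998). For regularity, see Feige (1998).

**Theorem 4.1** There is a constant $\gamma>0$ with the following property. Given a 3-CNF formula $\Phi$ of length $N$ and an integer $r\ge1$, one can construct a label cover instance deterministically in time $N^{O(r)}$. Its graph is regular on each side, and its label sets have size $2^{O(r)}$. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $2^{-\gamma r}$ of them.

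Choose $r=O(\log k)$ so that $2^{-\gamma r}\le1/(4w)$. We concatenate vertices into tuples, an idea also used in fortification (Moshkovitz 2014). A *question* is a tuple $\boldsymbol x\in X^\ell$, and an *answer* is a tuple $\boldsymbol\alpha\in\Sigma_X^\ell$. Two pairs $(\boldsymbol x,\boldsymbol\alpha)$ and $(\boldsymbol x',\boldsymbol\alpha')$ *conflict* if, for some positions $i,i'$ and some common neighbor $y$ of $x_i$ and $x'_{i'}$,

$$
\pi_{x_iy}(\alpha_i)\ne\pi_{x'_{i'}y}(\alpha'_{i'}).
$$

**Lemma 4.2**

(a) If $\Phi$ is satisfiable, there is an answer $\boldsymbol\alpha^*(\boldsymbol x)$ to every question such that no two pairs $(\boldsymbol x,\boldsymbol\alpha^*(\boldsymbol x))$, equal or distinct, conflict.

(b) Suppose that $\Phi$ is unsatisfiable. Consider any $w/4$ partial functions from questions to answers, each defined on a fraction at least $1/L$ of the questions. We can choose $w/16$ of these functions, and one question–answer pair from each, so that the chosen pairs conflict pairwise.

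**Proof:** For (a), apply a labeling that satisfies all edges to every position of the question.

For (b), first consider one function. Let $X'$ be the set of vertices occurring in its domain. The domain is contained in $(X')^\ell$, so

$$
|X'|/|X|\ge L^{-1/\ell}\ge1/2 .
$$

For each $x\in X'$, fix one occurrence in the domain, and give $x$ the label that the function assigns to this occurrence. Call $y\in Y$ *rich* if the labels of its neighbors in $X'$ project to at least $w$ distinct labels.

Give each non-rich vertex its most frequent projected label, and complete the labeling arbitrarily. This satisfies at least a fraction $1/w$ of the edges between $X'$ and the non-rich vertices. There are therefore at most $|E|/4$ such edges. By regularity, $X'$ is incident with at least $|E|/2$ edges. Hence at least a quarter of the vertices of $Y$ are rich.

By averaging, some $y$ is rich for at least $w/16$ of the given functions. Take $w/16$ of them in turn. From each, choose an occurrence whose projected label at $y$ differs from all those chosen earlier. This is possible because each function offers at least $w$ labels. The pairs containing these occurrences conflict pairwise. □

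## 5 The reduction

We first define the jobs and their windows as abstract objects, and then place them on the time axis. Every window is divided into $2N$ *slots* of equal length.

### 5.1 Histories, jobs and windows

A *history* $H$ is a sequence of at most $R$ *records*, defined recursively below. Each record specifies a move, so $H$ determines a configuration. It also associates a window, and one slot of that window, with every non-root node. The slot associated with the root is an interval called the *horizon*. The empty history has the initial configuration.

Let $H$ have fewer than $R$ records. Identify the $D$ coordinates of a table with $[w]\times[\ell]$. Thus a table $f$ lists $\ell$ path indices $f(c,1),\dots,f(c,\ell)$ for each color $c$.

We call $f$ *admissible for $H$* if, for every node $a$, some index listed for color $c(a)$ is not blocked by $a$. In that case, let $e(a,f)$ be the first position of such an index, and put

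$$
j(a,f)=f\big(c(a),e(a,f)\big).
$$

**Lemma 5.1** The tables admissible for $H$ have density at least $1/2$ in every wide box.

**Proof:** By Lemma 2.1, a node blocks at most $k\le w/4$ indices. In a uniform table from a wide box, the $\ell$ entries for its color are therefore all blocked with probability at most $2^{-\ell}$. There are at most $L$ nodes, and $L2^{-\ell}\le1/2$. □

For each admissible table $f$ and each question $\boldsymbol x$, create a job $(H,f,\boldsymbol x)$. It has one window

$$
W(H,f,\boldsymbol x;a,\boldsymbol\alpha)
$$

for each node $a$ of the configuration and each answer $\boldsymbol\alpha$. The *level* of this window is one more than the number of records in $H$. Its *host* is the slot associated with the tip of $P_{j(a,f)}$.

A record that extends $H$ consists of a color $c$, a set $J\subseteq[w]\setminus\{c\}$ of size $2k$, a string for the decoder of Lemma 3.2, and, for each $j\in J$, a window

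$$
W_j=W(H,f_j,\boldsymbol x_j;a_j,\boldsymbol\alpha_j)
$$

together with one of its slots. These data must satisfy three conditions.

1. Every $f_j$ belongs to the decoded list.
2. We have $c(a_j)=c$ and $j(a_j,f_j)=j$ for all $j\in J$.
3. The pairs $(\boldsymbol x_j,\boldsymbol\alpha_j)$, $j\in J$, conflict pairwise.

The new configuration is obtained by MOVE$(c,J,(a_j)_{j\in J})$. Its new node $v_j$ is associated with $W_j$ and the specified slot.

### 5.2 Placement and size

Given the decoder string, each table $f_j$ is specified by its position in a list of length at most $w$. Each question, answer, node and slot index takes $O(\log N\log^2k)$ bits. Moreover, the total number of tables is $w^D=2^{O(k\log^2k)}$. We can therefore compute an integer $\Gamma$ with

$$
k\le\log\Gamma\le k\log N\,(\log k)^{O(1)} \tag{6}
$$

such that every history has at most $\Gamma$ extending records, and its jobs have at most $\Gamma$ windows in total.

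Put $\Lambda=4N\Gamma^2$. A window of level $t$ is given length $2N\Lambda^{R-t}$, so its slots have length $\Lambda^{R-t}$. All windows of a job have the same length, which is its processing time. The horizon is $[0,\Lambda^R)$, regarded as a slot of level 0.

Consider a slot of level $t\ge1$ that belongs to a job of a history $H$. A window of level $t+h$ hosted by this slot belongs to a history that extends $H$ by $h\ge1$ records. There are at most $\Gamma^{h+1}$ such windows. The same bound holds for $t=0$. The total length hosted by the slot is thus at most

$$
\sum_{h\ge1}\Gamma^{h+1}\cdot2N\Lambda^{R-t-h}\le\frac{4N\Gamma^2}{\Lambda}\Lambda^{R-t}=\Lambda^{R-t}. \tag{7}
$$

Hence the hosted windows fit side by side in the slot.

There are at most $2\Gamma^R$ jobs and at most $2\Gamma^R$ windows so far. We add dummy jobs to make the number of jobs exactly $n=\Lambda^R$. The whole construction is as follows.

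**Algorithm REDUCE**$(\Phi,k,m)$

**Step 1** Construct the label cover instance of Section 4.

**Step 2** Enumerate all histories with fewer than $R$ records, and create their jobs and windows.

**Step 3** Process the slots in increasing order of level. In each slot, place the windows that it hosts consecutively from its left endpoint.

**Step 4** Add unit jobs, each with one window in $[n,2n)$, until there are $n=\Lambda^R$ jobs. Let $\lfloor(\log n)^\theta\rfloor$ of them share one integer unit interval, and give every other one an integer unit interval of its own.

The algorithm runs in time polynomial in $n$. All endpoints are integers in $[0,2n]$, and any two windows are nested or disjoint.

**Lemma 5.2** The other windows that contain $W(H,f,\boldsymbol x;a,\boldsymbol\alpha)$ are exactly those associated with the nodes of $P_{j(a,f)}$ in the configuration of $H$.

**Proof:** By Step 3, the containing windows are found by repeatedly passing to the window that contains the host. The first host is the slot of the tip of $P_{j(a,f)}$. By condition 2, the window associated with any non-root node is hosted by the slot of its parent. Thus the successive hosts follow this path up to the root. □

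### 5.3 The satisfiable case

**Lemma 5.3** If $\Phi$ is satisfiable, the non-dummy jobs can be scheduled on $m$ machines of speed 1.

**Proof:** We select windows in increasing order of level. For every history $H$, we maintain a node $a(H)$ with the following property:

$$
\text{the nodes of }H\text{ whose windows are selected form exactly }S(a(H)). \tag{8}
$$

For the empty history, take the root. Once $a(H)$ is defined, let every job $(H,f,\boldsymbol x)$ select

$$
W\big(H,f,\boldsymbol x;a(H),\boldsymbol\alpha^*(\boldsymbol x)\big),
$$

where $\boldsymbol\alpha^*$ is given by Lemma 4.2(a).

Let $H'$ extend $H$ by one record. By condition 3, at most one of its new nodes has a selected window. If there is none, put $a(H')=a(H)$. If the window of $v_j$ is selected, then $a_j=a(H)$. The nodes with selected windows now form $S(a_j)\cup\{v_j\}=S(v_j)$, and we put $a(H')=v_j$. This preserves (8).

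Now consider a point covered by selected windows. These windows form a chain under inclusion. Let the smallest belong to job $(H,f,\boldsymbol x)$, and put $j=j(a(H),f)$. By Lemma 5.2 and (8), the number of other windows in the chain is $|S(a(H))\cap P_j|$. This is at most $m-1$, because $a(H)$ does not block $j$. □

### 5.4 The unsatisfiable case

**Lemma 5.4** If $\Phi$ is unsatisfiable, then $\mathrm{OPT}_s\ge mk^2/64$ for all $1\le s\le N$.

**Proof:** Fix a schedule at speed $s$. Each non-dummy job occupies an interval at least two slots long, so it occupies some slot of its selected window completely. We construct a history with $R$ records in which the slot of every non-root node is completely occupied by the job that owns its window.

Suppose that such a history $H$ with fewer than $R$ records has been found. For each admissible table $f$, there is a node $a_f$ that occurs in the selected windows of at least a fraction $1/L$ of the jobs $(H,f,\boldsymbol x)$. The answers in these windows define a partial function from questions to answers. Put

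$$
\chi(f)=\big(c(a_f),e(a_f,f)\big).
$$

By Lemmas 5.1 and 3.3, one decoded list contains $w/4$ admissible tables with a common value $\chi(f)=(c,e)$ and distinct entries $f(c,e)$. For these tables, all nodes $a_f$ have color $c$, and the indices $j(a_f,f)=f(c,e)$ are distinct.

Apply Lemma 4.2(b) to their partial functions. We obtain $w/16=4k$ selected windows, with distinct path indices, whose question–answer pairs conflict pairwise. At most one of these indices equals $c$. Keep $2k$ of the others, and take a completely occupied slot in each of the corresponding windows. These data satisfy conditions 1–3, and extend $H$ as required.

After $R$ records, Lemma 2.1 gives a path with at least $R/64$ nodes. Their slots are nested. They are occupied by distinct jobs, since their levels differ. All these jobs are therefore in process at the same time. □

### 5.5 Choice of parameters

**Proof of Theorem 1.1:** By padding the formula, we may assume that $N$ is sufficiently large. Put

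$$
d=\lceil1/\varepsilon\rceil,\qquad k=\lceil\log N\rceil^d,\qquad Z=k^{3/(1-\theta)},\qquad m=\lfloor Z^\theta\rfloor,
$$

and run REDUCE. We have $mk^3\le Z$ and $\log n=mk^2\log\Lambda$. Hence (6) gives

$$
mk^3\le\log n\le Zk^{2/d}\le Z^{1+1/d}. \tag{9}
$$

In particular, the running time is $2^{(\log N)^{O(1)}}$. The structural assertions were established in Section 5.2.

Since $m^{1-\theta}\le k^{3\theta}$, we have $m\le(mk^3)^\theta\le(\log n)^\theta$. The dummy jobs lie outside the horizon and need exactly $\lfloor(\log n)^\theta\rfloor$ machines. Lemma 5.3 therefore proves (a).

For (b), put $\beta=(2+\theta)/3<1$. We have $mk^2\ge Z^\beta/2$. By Lemma 5.4 and (9), for $s\le N$,

$$
\mathrm{OPT}_s\ge\frac{Z^\beta}{128}\ge\frac{(\log n)^{\beta-\beta/(d+1)}}{128}>(\log n)^{\beta-\varepsilon}.
$$

The last inequality holds for large $N$ because $\beta/(d+1)<\varepsilon$.

Finally, put $\delta=(1-\theta)/(7d)$. Since $\log n\le Z^2$, we have $(\log n)^\delta\le\lceil\log N\rceil^{6/7}\le\log N$. Every speed allowed in (b) is thus at most $N$. □

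**Remark:** If each record listed its $2k$ tables separately, the bound on $\log n$ for $m=1$ would be about $k^4$, and the exponent would be $1/2$. Section 3 is what carries the lower bound past the approximation ratio for convex windows.

## 6 Conclusion

We showed that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic polynomial time algorithm can meet general time windows with $(\log n)^{2/3-\varepsilon}$ machines whenever one machine suffices. This remains true for machines faster by any polylogarithmic factor. The instances have no travel times or capacity constraints, so the difficulty lies in the choice among time windows. Constant approximation ratios remain impossible for fleets of size $(\log n)^\theta$, for every fixed $\theta<1$.

We have not determined the best approximation ratio. Its exponent, as a power of $\log n$, lies between $2/3$ and $1$. We also do not know whether our lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.

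## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems," *Journal of the ACM* 45, 501–555 (1998).

S. Arora and S. Safra, "Probabilistic Checking of Proofs: A New Characterization of NP," *Journal of the ACM* 45, 70–122 (1998).

N. Bansal, H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber, and C. Stein, "Non-Preemptive Min-Sum Scheduling with Resource Augmentation," *Proc. 48th IEEE Symposium on Foundations of Computer Science*, pp. 614–624, 2007.

C. Chekuri and S. Khanna, "On Multidimensional Packing Problems," *SIAM Journal on Computing* 33, 837–851 (2004).

J. Chuzhoy, S. Guha, S. Khanna, and J. Naor, "Machine Minimization for Scheduling Jobs with Interval Constraints," *Proc. 45th IEEE Symposium on Foundations of Computer Science*, pp. 81–90, 2004.

J. Chuzhoy and J. Naor, "New Hardness Results for Congestion Minimization and Machine Scheduling," *Journal of the ACM* 53, 707–721 (2006).

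T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken (2006).

A. Dembo, "Information Inequalities and Concentration of Measure," *Annals of Probability* 25, 927–939 (1997).

U. Feige, "A Threshold of ln n for Approximating Set Cover," *Journal of the ACM* 45, 634–652 (1998).

T. Holenstein, "Parallel Repetition: Simplifications and the No-Signaling Case," *Theory of Computing* 5, 141–172 (2009).

T. Ibaraki, S. Imahori, M. Kubo, T. Masuda, T. Uno, and M. Yagiura, "Effective Local Search Algorithms for Routing and Scheduling Problems with General Time-Window Constraints," *Transportation Science* 39, 206–232 (2005).

T. Ibaraki, S. Imahori, K. Nonobe, K. Sobue, T. Uno, and M. Yagiura, "An Iterated Local Search Algorithm for the Vehicle Routing Problem with Convex Time Penalty Functions," *Discrete Applied Mathematics* 156, 2050–2069 (2008).

R. Larsen and D. Pacino, "Fast Delta Evaluation for the Vehicle Routing Problem with Multiple Time Windows," arXiv:1905.04114 (2019).

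D. Moshkovitz, "Parallel Repetition from Fortification," *Proc. 55th IEEE Symposium on Foundations of Computer Science*, pp. 414–423, 2014.

P. Raghavan and C. D. Thompson, "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs," *Combinatorica* 7, 365–374 (1987).

R. Raz, "A Parallel Repetition Theorem," *SIAM Journal on Computing* 27, 763–803 (1998).

M. Talagrand, "Concentration of Measure and Isoperimetric Inequalities in Product Spaces," *Publications Mathématiques de l'IHÉS* 81, 73–205 (1995).
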